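# A SHARP IN-DEGREE THRESHOLD FOR THE PRODUCER-CONSUMER MODEL WITH FEW INTERESTS PER CONSUMER

Claude

*Autonomous unpublished manuscript*

In the Producer-Consumer Model (PCM) of a directed network, each producer writes on one topic and draws followers from a blend of that topic's audience and the whole population. The topics are known to be identifiable when every producer's follower distribution is given, but a network reveals only a few draws from each. We determine how many draws are needed. Among models with at most $K$ distinct, active topics and at most $s$ interests per consumer, the joint law of $d$ draws for a random producer always identifies the topics if and only if $d\ge\min\{3s,2K-1\}$. The producers' topics and purities are unknown, and no rank or pure-node condition is imposed. For separated topics with specialized audiences, identification is stable at the same threshold, uniformly in $K$ and in the number $N$ of consumers. A minimum distance estimator, for which we give no fast algorithm, then has error $O(\sqrt{N\log(K+1)/m})$ plus a term for repeated draws, where $m$ counts disjoint groups of $d$ draws. A lower bound of order $\sqrt{N/m}$ holds for equal in-degrees. Finally, the MAP estimator of PCM can be inconsistent at any fixed in-degree.

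*Key words and phrases.* Directed networks, identifiability, grouped samples, minimax rates.

## 1. Introduction.

Most accounts on a social network have few followers, and most papers have few citations. A method that infers topics from links must therefore pool many small pieces of evidence. These pieces also vary in quality. One account is followed only by people who care about its subject, while another is followed mostly for unrelated reasons.

The Producer-Consumer Model (PCM) of Chakrabarti (2017) describes such networks. Each producer has a single topic and a *purity*, which measures how strongly that topic determines her followers. Each consumer has a few interests. Theorem 4.4 of that paper shows that parameter settings giving every producer the same follower distribution have the same consumer interests, up to an affine change within each topic. Its Corollary 4.5 removes the affine ambiguity by a normalization. Consistency of the MAP estimator is left open there.

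A follower distribution cannot be learned from a handful of followers, so these results do not tell us what an observed network reveals. We ask three questions. *How many followers per producer are needed to determine the topics? How accurately can the topics then be estimated? Does the MAP estimator find them?*

The difficulty lies in the purities. If all producers were perfectly pure, observing one follower would narrow the topic down to that follower's few interests. With unknown purities, anyone may follow anyone, and no two producers need share a follower distribution. We remove the purities' effect by comparing consumers with one another. Comparisons among three consumers lead to the exact threshold.

1.1. *Our contributions.* Suppose that there are at most $K$ topics, and that each consumer has positive interest in at most $s$ of them. Taking $s=K$ imposes no restriction. Put
$$d^*=\min\{3s,\,2K-1\}.$$

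*Identifiability*: If the topics are distinct and each has producers of positive purity, the law of $d^*$ follower draws determines the interests up to increasing affine maps. For every $s$ and $K$, this fails with $d^*-1$ draws (Theorem 4.1).

*Stability*: For separated topics with specialized audiences, the error in the topics is at most a constant times the error in this law. The constant depends on neither the number of topics nor the number of consumers (Theorem 4.2).

*Estimation*: Under the same conditions, we estimate the topics from a single adjacency matrix. When repeated draws are rare, the estimator is consistent once the number of usable links per consumer grows faster than $\log(K+1)$, even if all in-degrees stay bounded. For equal in-degrees and negligible repeats, its rate is minimax up to a factor $\sqrt{\log(K+1)}$ (Theorem 4.3).

*The MAP estimator*: At every fixed in-degree, there is a model with disjoint topics for which the MAP estimator is inconsistent (Proposition 4.4).

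Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 concludes. The proofs are in the Supplementary Material that follows it.

## 2. Related work.

Identifiability results for overlapping communities usually start from the matrix of link probabilities. They typically require a full-rank connectivity matrix and a pure node in every community; see Zhang, Levina and Zhu (2014) and, for directed networks, Qing and Wang (2021). Anandkumar et al. (2013) use sparsity of the topic-word matrix to go beyond full rank. Their results are for generic parameters, under matching and Kruskal rank conditions.

The closest results concern mixtures observed through grouped samples. A mixture of $K$ arbitrary distributions is identified by groups of size $2K-1$, and this is sharp [Teicher (1963), Vandermeulen and Scott (2019)]. Rabani, Schulman and Swamy (2014) and Li et al. (2015) give algorithms at this group size. Groups of three suffice for linearly independent components [Allman, Matias and Rhodes (2009)]. More generally, if every $k$ components are linearly independent, groups of size $d$ suffice when $2K-1\le(k-1)d$ [Vandermeulen and Saitenmacher (2022)].

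PCM with free purities is not a $K$-component mixture, since every producer may contribute her own component. Even with equal purities, the bounds above can be far from ours. Divide the consumers into $K/4$ blocks, arrange each block as a $2\times2$ grid, and take the rows and columns of the grids as topics. No consumer is pure, and the four topics of a block are linearly dependent. The last bound then asks for $d\ge K$, whereas six draws identify this model among those with $s=2$. The $2K-1$ part of our threshold adapts the classical argument. The new parts are the bound $3s$, its sharpness, and the uniform stability.

Several of our tools are borrowed. Inverse bounds proved by compactness go back to Chen (1995), and Wei and Nguyen (2022) develop them for grouped samples, with constants that depend on the true mixture. Counting the points left outside a product of hyperplanes is a standard Cayley–Bacharach argument [Eisenbud, Green and Harris (1996)]. Annihilating components in groups by a product of functionals appears in Lemma 5.2 of Vandermeulen and Saitenmacher (2022). The estimator follows Yatracos (1985). The failure of MAP is an instance of the incidental parameter problem [Neyman and Scott (1948), Bryant and Williamson (1978)].

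## 3. Modeling directed networks with few interests.

There are $N$ consumers and $M$ producers, and the two sets may coincide. For a function $x$ on $[N]^j$, we write $\int x$ for its average and $\|x\|=\int|x|$. Densities are taken with respect to the uniform distribution.

3.1. *Model specification.* Consumer $u$ has interest $\theta_{ut}\in[0,1]$ in topic $t$. No column of $\theta$ is constant. Let
$$N_t=\sum_u\theta_{ut},\qquad p_t(u)=N\theta_{ut}/N_t,\qquad f_t=p_t-1 .$$
Producer $v$ has a topic $t_v$, a purity $\alpha_v$ and a popularity $n_v$. We rescale the purity to $\beta_v=\alpha_vN_{t_v}/(N-N_{t_v})\in[0,1]$, allowing both endpoints. Equations (3.1)–(3.3) of Chakrabarti (2017) then give the follower distribution
$$\eta_v(u)=\frac{1+\beta_vf_{t_v}(u)}{N}.\tag{3.1}$$
Independently for each $v$, we make $n_v$ independent draws from $\eta_v$. Only the set $I_v$ of distinct consumers drawn is observed. Apart from repeats, $n_v$ is the in-degree of $v$.

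*The law of $d$ draws*: A *model* is a pair $(\theta,G)$, where $G$ is the distribution of the topic and purity $(t,\beta)$ of a randomly chosen producer. The density of $d$ draws for that producer is
$$Q_d(u_1,\dots,u_d)=\mathrm E_G\prod_{i=1}^d\bigl(1+\beta f_t(u_i)\bigr).$$
The *weight* of topic $k$ is $w_k=w_{k,d}=\mathrm E_G[\beta^d\,1\{t=k\}]$. Applying the map $x\mapsto x-\int x$ to each coordinate of $Q_d$ gives
$$T_d=\sum_tw_t\,f_t^{\otimes d},\qquad\text{with}\qquad \|T_d-T_d'\|\le2^d\|Q_d-Q_d'\|\tag{3.2}$$
for any two models. Also, $Q_d$ determines $Q_j$ for $j<d$.

*Few interests*: A model is *$s$-sparse* if each consumer has $\theta_{ut}>0$ for at most $s$ topics, where $1\le s\le K$. For binary interests, this is the constraint $\sum_t\theta_{ut}\le s$ of the PCM prior. For fractional interests it is stronger than that constraint.

*Distinct, active topics*: A model is *reduced* if every $w_t$ is positive and no column of $\theta$ is an affine function of another. The second condition says that the $f_t$ are pairwise nonproportional.

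## 4. Analysis and inference.

We first ask what $Q_d$ determines, and then estimate it from the network.

*Identifiability.*

THEOREM 4.1. *Consider reduced $s$-sparse models with at most $K$ topics.*

(a) *Let $d\ge d^*$. If two such models have $Q_d=Q_d'$, then they have the same number of topics and, after relabeling,*
$$\theta'_{ut}=a_t\theta_{ut}+b_t\qquad\text{with }a_t>0 .$$
*If every column of $\theta$ and $\theta'$ attains both $0$ and $1$, then $\theta'=\theta$ and $w'=w$.*

(b) *Let $N$ be a multiple of $3$. There are two such models with $Q_d=Q'_d$ for all $d<d^*$, in which no column of $\theta'$ is an affine function of a column of $\theta$. Their columns attain $0$ and $1$, and their purities lie in $(0,1)$.*

Equal follower distributions give equal $Q_d$ for every $d$. Thus, for reduced models, part (a) with $s=K$ recovers the conclusion about $\theta$ in Theorem 4.4 of Chakrabarti (2017), from a weaker hypothesis.

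*Stability.* For $0<\Delta\le1$, let $\mathcal C(K,s,\Delta)$ be the class of $s$-sparse models with at most $K$ topics such that:

- (C1) each $p_t$ vanishes on at least $\Delta N$ consumers;
- (C2) each $p_t$ satisfies $\int(p_t-2)_+\ge\Delta$;
- (C3) $\|p_t-p_{t'}\|\ge\Delta$ whenever $t\ne t'$.

Conditions (C1) and (C2) are what we mean by a specialized audience. Both hold with $\Delta=1/3$ for any topic that interests at most a third of the consumers. The class places no restriction on $G$, and topics may have very different sizes.

To compare two models, pad the lists $(w_tf_t)$ and $(w_t'f_t')$ with zero functions to length $K$, and set
$$\mathcal L=\min_{\sigma}\sum_{t=1}^K\bigl\|w_tf_t-w'_{\sigma(t)}f'_{\sigma(t)}\bigr\|,$$
where $\sigma$ ranges over permutations. This loss satisfies the triangle inequality. By Lemma A.2, within the class a matched term is at least
$$\frac{\Delta}{3}\,w_t\sum_u\Bigl|\frac{\theta_{ut}}{N_t}-\frac{\theta'_{u\sigma(t)}}{N'_{\sigma(t)}}\Bigr|,$$
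and a missed or spurious topic costs at least $2\Delta$ times its weight.

THEOREM 4.2. *Let $d\ge d^*$. Any two models in $\mathcal C(K,s,\Delta)$ satisfy*
$$\mathcal L\le C\,\|Q_d-Q_d'\|,$$
*where $C$ depends only on $d$ and $\Delta$.*

*Estimation.* Fix $d\ge d^*$. The producers' parameters are arbitrary and unknown. Let $m=\sum_v\lfloor n_v/d\rfloor$, and let $G$ give mass $\lfloor n_v/d\rfloor/m$ to $(t_v,\beta_v)$. Repeated draws are accounted for by
$$\kappa=\frac1m\sum_{v:\,n_v\ge d}n_v^2\sum_u\eta_v(u)^2\ \le\ 2d\,\max_v\frac{n_v(1+\alpha_v)}{N}.$$
The estimator has three steps.

1. Order each $I_v$ at random and cut it into consecutive $d$-tuples, discarding the remainder. Let $\mu$ be the empirical distribution of all the tuples (arbitrary if there are none).
2. Let $\mathcal A$ be the family of sets $\{Q_d>Q'_d\}\subseteq[N]^d$, over all pairs of models in $\mathcal C(K,s,\Delta)$.
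3. Return a model in this class that minimizes $D(Q_d)=\sup_{A\in\mathcal A}|Q_d(A)-\mu(A)|$ to within $1/m$.

THEOREM 4.3. *Let $d\ge d^*$, and let $\mathcal L$ be the loss between the estimate and the truth.*

(a) *If the true model lies in $\mathcal C(K,s,\Delta)$ and $m\ge1$, the estimator above satisfies*
$$\mathrm E\,\mathcal L\le C(d,\Delta)\Bigl(\sqrt{\frac{N\log(K+1)}{m}}+\kappa\Bigr).$$

(b) *Suppose that all $n_v$ equal some $n\ge d$, that $m\ge N$ and $\Delta\le1/3$, and that $6K$ divides $N$ and $K$ divides $M$. Every estimator has $\mathrm E\,\mathcal L\ge c(d)\sqrt{N/m}$ at some model in the class with $\kappa\le6dnK/N$.*

(c) *Suppose instead that all $n_v<d^*$, and let $G$ weight the producers equally. If $3$ divides $N$ and $\Delta\le\Delta_0(s)$, every estimator has $\mathrm E\,\mathcal L\ge c(d)$ at some model in the class, however large $M$ is.*

*Here $c(d)$ and $\Delta_0(s)$ are positive constants.*

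*The MAP estimator.* Up to an additive constant, the objective (3.8) of Chakrabarti (2017) is
$$F=\sum_v\sum_{u\in I_v}\log\bigl(1+\beta_vf_{t_v}(u)\bigr)-\lambda\sum_u\Bigl(\sum_t\theta_{ut}-1\Bigr)_+ .$$
It is maximized jointly over $\theta$ and all $(t_v,\beta_v)$, subject to $\sum_t\theta_{ut}\le\tau$. Here $\lambda\ge0$ and $\tau>1$.

PROPOSITION 4.4. *Fix $K$ and $d$. For every sufficiently small $a>0$ with $1/a$ an integer, the following holds. Let the true topics be indicators of $K$ disjoint sets of $aN$ consumers, each with $M/K$ producers, and let all $n_v=d$ and $\beta_v=a$. Let $N\to\infty$ through multiples of $2/a$, with $M/(N\log N)\to\infty$. With probability tending to one, every $K$-topic parameter setting with $\max_t\|\hat p_t-p_t\|\le a$ under some labeling has*
$$F\le\sup F-4^{-d}M/10 .$$

Thus even a global maximizer stays away from the true topics. For $d\ge3$, the estimator of Theorem 4.3 is consistent on the same networks, since $s=1$ and $\kappa\le2d^2/N$.

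## 5. Conclusions.

When consumers have at most $s$ interests, $3s$ follower draws identify the topics of a reduced model, however many topics there are and whatever the purities. Under (C1)–(C3), the same number supports estimation at a nearly optimal rate.

The results have limits. The threshold is a worst case over the class, and particular models may need fewer draws. Our estimator searches over all sparse models, and we do not know whether its rate can be attained in polynomial time. The constant in Theorem 4.2 comes from compactness and is not explicit. We also do not know whether the factor $\sqrt{\log(K+1)}$ is necessary.

## SUPPLEMENTARY MATERIAL

**Supplement A: Proofs.**

A.1. *Sparse tensor identities.* For vectors $f$ and $x$, write $f(x)$ for their inner product. The vectors $h_i$ below are zero in the proof of Theorem 4.1. In the proof of Theorem 4.2 they record the direction along which two topics merge.

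LEMMA A.1. *Let $\nu,\pi_1,\dots,\pi_k$ be probability vectors on a finite set $\Omega$, possibly with zero entries. Suppose that the $f_i=\pi_i-\nu$ are nonzero and pairwise nonproportional. Let $c_i\in\mathbb R$. Let $h_i\in\mathbb R^\Omega$ have sum zero and be either zero or not proportional to $f_i$. Put $\mu_i=1$ if $h_i=0$, and $\mu_i=2$ otherwise. Define the load of $\omega\in\Omega$ as*
$$\sum_{i:\,\pi_i(\omega)\neq0}\mu_i+\bigl|\{i:\pi_i(\omega)=0,\ h_i(\omega)\ne0\}\bigr|.$$
*Assume that either* (i) *$\sum_i\mu_i\le d+1$, or* (ii) *all loads are at most $q$, where $3q\le2d$. If*
$$\sum_i\bigl[c_if_i(x)^d+d\,f_i(x)^{d-1}h_i(x)\bigr]=0\qquad\text{for all }x\in\mathbb R^\Omega,\tag{A.1}$$
*then all $c_i$ and $h_i$ are zero.*

PROOF. Discard the indices with $c_i=0$ and $h_i=0$, and suppose that some remain.

Let $\mathbb A=\prod_i\mathbb A_i$, where $\mathbb A_i=\mathbb R$ if $h_i=0$ and $\mathbb A_i=\mathbb R[\varepsilon]/(\varepsilon^2)$ otherwise. Thus $\dim\mathbb A=\sum_i\mu_i$. Define
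$$\iota(x)=\bigl(f_i(x)+\varepsilon h_i(x)\bigr)_i,\qquad V=\iota(\mathbb R^\Omega),\qquad \Lambda\bigl((a_i+\varepsilon b_i)_i\bigr)=\sum_i(c_ia_i+b_i),$$
with $b_i=0$ in the factors $\mathbb R$. Identity (A.1) says that $\Lambda(\iota(x)^d)=0$. By polarization, $\Lambda$ vanishes on every product of $d$ elements of $V$. On the other hand, $\Lambda$ vanishes on no nonzero ideal. Indeed, such an ideal contains the unit of a factor $\mathbb R$ or the element $\varepsilon$ of another factor, and $\Lambda$ is nonzero on these.

Choose $x_0$ with all $f_i(x_0)\ne0$, so that $v=\iota(x_0)$ is invertible. Let $z=\iota(x)/v$. By the nonproportionality assumptions, for $x$ outside finitely many hyperplanes, the components of $z$ have distinct constant terms, and have nonzero $\varepsilon$-coefficients whenever $h_i\ne0$. Fix such an $x$. Hermite interpolation gives $\mathbb A=\mathbb R[z]$. We claim:
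$$\text{if }a\ne0\text{ is a product of }j\le d\text{ elements of }V,\text{ then }\dim(a\mathbb A)\ge d-j+2.\tag{A.2}$$
Otherwise, the cyclic module $a\mathbb A=av^{d-j}\mathbb R[z]$ is spanned by the elements $av^{d-j}z^l$ with $0\le l\le d-j$. Each is a product of $d$ elements of $V$, so $\Lambda$ vanishes on the nonzero ideal $a\mathbb A$. This is impossible, and (A.2) follows.

Taking $j=0$ and $a=1$ gives $\dim\mathbb A\ge d+2$, which contradicts (i).

Now assume (ii), so that $d\ge2$. Let $r_\omega=(\pi_i(\omega)+\varepsilon h_i(\omega))_i$. Then $\dim(r_\omega\mathbb A)$ is the load of $\omega$. Moreover, $\iota(e_\omega)=r_\omega-\nu(\omega)1$ for the coordinate vector $e_\omega$, and $\sum_\omega r_\omega=1$.

If $\nu(\omega)=0$, then $r_\omega\in V$. Since $q<d+1$, (A.2) forces $r_\omega=0$. For the other $\omega$, put $g_\omega=r_\omega/\nu(\omega)$. Differences of the $g_\omega$ lie in $V$, and $\sum_\omega\nu(\omega)g_\omega=1$.

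Since $f_i\ne0$, two of these elements, say $g_1$ and $g_2$, differ in a constant term. Hence
$$(g_1-g_2)^2\ne0 .$$
If the $g_\omega$ took only these two values, $V$ would be spanned by $g_1-g_2$. Then $z$ would be a scalar and $\dim\mathbb A=1$, which is false. So there is a third value $g_3$.

Let $J_l=g_l\mathbb A$ for $l=1,2,3$. For $l\ne l'$, the ideal $J_l+J_{l'}$ contains $g_l-g_{l'}\ne0$, so it has dimension at least $d+1$ by (A.2). Therefore $\dim(J_l\cap J_{l'})\le2q-d-1$. The product $(g_1-g_2)(g_1-g_3)$ lies in the ideal $J_1+(J_2\cap J_3)$, whose dimension is at most $3q-d-1\le d-1$. By (A.2) with $j=2$, this product is zero. Likewise $(g_2-g_1)(g_2-g_3)=0$. Adding the two products gives $(g_1-g_2)^2=0$, a contradiction. $\square$

A.2. *Proof of Theorem 4.1.* (a) By (3.2), $T_d-T_d'=0$. For each line spanned by some $f_t$ or $f'_t$, choose one topic that spans it, and collect the terms on that line. There are at most $2K$ chosen topics, and at most $2s$ of them are positive at any consumer. Lemma A.1 applies with uniform $\nu$, $h_i=0$ and $q=2s$, so every collected coefficient is zero.

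A line occurring in only one model would have coefficient $w_t$ or $-w'_t$, which is nonzero. After relabeling, we therefore have $f_t'=\lambda_tf_t$ and $w_t=\lambda_t^dw_t'$.

If $d$ is odd, this gives $\lambda_t>0$. If $d$ is even, we use $T_{d-1}=T'_{d-1}$, that is,
$$\sum_t\bigl(w_{t,d-1}-\lambda_t^{d-1}w'_{t,d-1}\bigr)f_t^{\otimes(d-1)}=0 .$$
This identity has at most $K$ terms and loads at most $s$. Either $K\le d$ or $3s\le2(d-1)$, so Lemma A.1 applies in degree $d-1$ and again gives $\lambda_t>0$.

The relation $f'_t=\lambda_tf_t$ is the asserted affine relation. If both columns have minimum $0$ and maximum $1$, then $a_t=1$ and $b_t=0$. In that case $\lambda_t=1$ and $w_t'=w_t$.

(b) Split the consumers into three equal types. For real $y$, let $x_y$ take the values $1+y$, $1-y$ and $-2$ on types 1, 2 and 3. These functions have mean zero and are pairwise nonproportional. Let topic $y$ be the increasing affine image of $x_y$ with minimum $0$ and maximum $1$. Then $f_y=x_y/m_y$, where $m_y=-\min x_y$. Choose $y_1<\dots<y_{3s+1}$ as follows.

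| Indices $i$ | Location of $y_i$ | Interested types |
|---|---|---|
| $1,\dots,s$ | $y_i<-3$ | 2, 3 |
| $s+1$ | $y_i=-3$ | 2 |
| $s+2,\dots,2s$ | $1<y_i<3$ | 1, 2 |
| $2s+1$ | $y_i=3$ | 1 |
| $2s+2,\dots,3s+1$ | $y_i>3$ | 1, 3 |

Types 1 and 2 are each interested in $2s$ consecutive indices. Type 3 is interested in $i$ and $i+2s+1$ for $i\le s$, and these have opposite parities. Thus every type is interested in exactly $s$ odd and $s$ even indices.

Keep the indices $i\le d^*+1$. Give the odd ones to the first model and the even ones to the second. Both models are $s$-sparse, and both have at most $K$ topics because $d^*+1\le2K$. Give topic $y_i$ the purity $\gamma m_{y_i}$, where $\gamma=1/(2\max_{i\le3s+1}m_{y_i})$. Its follower density is then $1+\gamma x_{y_i}$.

The divided difference coefficients $b_i=\prod_{j\le d^*+1,\,j\ne i}(y_i-y_j)^{-1}$ alternate in sign. They satisfy $\sum_ib_iP(y_i)=0$ for every polynomial $P$ of degree less than $d^*$. In each model, choose topic $y_i$ with probability proportional to $|b_i|$. Taking $P=1$ shows that the two normalizing constants agree. Each entry of $(1+\gamma x_y)^{\otimes d}$ is a polynomial in $y$ of degree at most $d$. Hence $Q_d=Q_d'$ for $d<d^*$. $\square$

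Each chosen $y_i$ has $\max x_{y_i}>m_{y_i}$, so $\max p_{y_i}>2$. Both models therefore lie in $\mathcal C(K,s,\Delta_0)$ for some $\Delta_0=\Delta_0(s)>0$.

A.3. *Proof of Theorem 4.2.* Constants $c,C>0$ depend only on $d$ and $\Delta$. Note that $s\le d^*\le d$.

LEMMA A.2. *On any finite probability space, let the densities $p,p'$ each vanish on a set of measure at least $\Delta$ and satisfy* (C2). *Put $f=p-1$ and $f'=p'-1$. Then $2\Delta\le\|f\|\le2$, and every $x=af+a'f'$ satisfies*
$$\max(|a|,|a'|)\,\|p-p'\|\le\frac3\Delta\|x\|,\qquad |a+a'|\le\frac2{\Delta^2}\|x\|.\tag{A.3}$$

PROOF. The function $f$ has mean zero and equals $-1$ on a set of measure at least $\Delta$. So $\|f\|\ge2\Delta$, and clearly $\|f\|\le2$.

Let $e=\|f'-\lambda f\|$. For $\lambda\ge1$, integrating over the zero set of $p$ gives $e\ge\Delta(\lambda-1)$. For $0\le\lambda\le1$, the zero set of $p'$ gives $e\ge\Delta(1-\lambda)$. In both cases,
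$$\|p-p'\|\le e+2|\lambda-1|\le3e/\Delta .$$
For $-1\le\lambda<0$, we have $f'-\lambda f\ge p'-2$ everywhere. For $\lambda<-1$, we have $f'-\lambda f\ge p-2$ wherever $p>2$. In both cases (C2) gives $e\ge\Delta\ge\Delta\|p-p'\|/2$.

Scaling and symmetry now give the first inequality. The second follows from $2\Delta|a+a'|\le\|(a+a')f\|\le\|x\|+|a'|\,\|p-p'\|$. $\square$

Pool the topics of the two models, treating them as distinct objects. Let $c_t$ be the weight of $t$, taken with a minus sign in the second model. Then $R=T_d-T_d'=\sum_tc_tf_t^{\otimes d}$, and each consumer is interested in at most $2s$ pooled topics.

Pair two topics from different models if their densities are within $\Delta/3$. By (C3), a topic has at most one partner. Call each pair and each unpaired topic a *cluster*. Topics in different clusters are more than $\Delta/3$ apart. Put $R_B=\sum_{t\in B}c_tf_t^{\otimes d}$ and
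$$\ell(\{t\})=|c_t|,\qquad \ell(\{t,t'\})=|c_t+c_{t'}|+\max(|c_t|,|c_{t'}|)\,\|p_t-p_{t'}\| .$$
Lemma A.2 and a telescoping sum give
$$c\,\ell(B)\le\Bigl\|\sum_{t\in B}c_tf_t\Bigr\|\le2\ell(B),\qquad\|R_B\|\le C\ell(B).\tag{A.4}$$
Matching the pairs, and the remaining topics arbitrarily, shows that $\mathcal L\le2\sum_B\ell(B)$. By (3.2), it suffices to prove
$$\sum_B\ell(B)\le C\|R\|.\tag{A.5}$$

*Step 1: boundedly many topics.* Fix $L$, and suppose that $d\ge3s$ or $L\le d+1$. We claim that every collection of clusters with at most $L$ topics in total satisfies
$$\sum_B\ell(B)\le C(L,d,\Delta)\Bigl\|\sum_BR_B\Bigr\|.\tag{A.6}$$
If not, after rescaling the weights, there is a sequence of such collections with $\sum_B\ell(B)=1$ and $\|\sum_BR_B\|\to0$. The number of consumers may vary along the sequence.

In each instance, partition the consumers by the signs of all the functions $p_t$, $p_t-2$ and $p_t-p_{t'}$. The number of cells is bounded in terms of $L$. Replace each $p_t$ by its cell averages. This preserves the supports, conditions (C1) and (C2), and all distances $\|p_t-p_{t'}\|$. It does not increase $\|\sum_BR_B\|$.

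Represent the uniform distribution and the topics by their vectors of cell masses, $\nu$ and $\pi_t$. The norm becomes the $\ell^1$ norm, and $f_t$ becomes $\pi_t-\nu$. Pass to a subsequence along which the cell set $\Omega$, the clusters and the supports are fixed, and all bounded quantities below converge. There are three kinds of cluster.

- A singleton contributes a term of (A.1) with $c=\lim c_t$ and $h=0$.
- A pair with different limiting topics has bounded coefficients, because $\ell(B)\le1$. It contributes two such terms.
- A pair $\{t,t'\}$ with common limit $\pi=\nu+f$ contributes one term, with $c=\lim(c_t+c_{t'})$ and $h=\lim c_t(\pi_t-\pi_{t'})$. This follows by writing its contribution as $(c_t+c_{t'})f_{t'}(x)^d+c_t\bigl(f_t(x)^d-f_{t'}(x)^d\bigr)$.

The limiting terms satisfy (A.1). We check the other hypotheses of Lemma A.1. The bounds of Lemma A.2 pass to the limit, so the limiting vectors $f$ are nonzero and pairwise nonproportional. For a pair of the third kind, apply (A.3) to $(c_t-\lambda)f_t-c_tf_{t'}$. In the limit this gives $\|h-\lambda f\|\ge(\Delta/3)\|h\|$ for all $\lambda$, so a nonzero $h$ is not proportional to $f$.

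For such a pair, $\pi(\omega)\ne0$ implies that both topics have $\omega$ in their supports, and $h(\omega)\ne0$ implies that at least one does. All loads are therefore at most $2s$. Also, $\sum_i\mu_i\le L$.

By Lemma A.1, every limiting $c$ and $h$ is zero. Then every $\ell(B)$ tends to zero, a contradiction. This proves (A.6).

If $d\ge2K-1$, taking $L=d+1$ proves (A.5). From now on, assume $d\ge3s$.

*Step 2: topics with small audiences.* Set $\gamma=2^{-4s-1}$ and $\rho=\gamma\Delta^2/14$. Call a cluster *small* if each of its topics interests at most $\rho N$ consumers. We show that
$$\sum_{B\text{ small}}\ell(B)\le C\|R\|.\tag{A.7}$$
Fix consumers $u,u'$, and let $Z$ be the set of topics that interest at least one of them. Thus $|Z|\le4s$. Taking a difference in the first coordinate of $R$ gives
$$R_{uu'}=R(u,\cdot)-R(u',\cdot)=\sum_{t\in Z}a_tf_t^{\otimes(d-1)},\qquad a_t=c_t\bigl(p_t(u)-p_t(u')\bigr),$$
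where $a_t=0$ for $t\notin Z$. We claim that every small cluster $B$ satisfies
$$\Bigl|\sum_{t\in B}a_t\Bigr|\le C\|R_{uu'}\|.\tag{A.8}$$

Let $B_0=B\cap Z$. We may assume that $b=|B_0|$ is $1$ or $2$. The function $p_{\min}=\min_{t\in B_0}p_t$ has integral at least $1-\Delta/6\ge1/2$. Partition the consumers according to which topics of $Z$ interest them. There are at most $2^{4s}$ cells, so some cell $E$ has $\int 1_E\,p_{\min}\ge\gamma$. All topics of $B_0$ are positive on $E$, and hence $|E|\le\rho N$.

Split $Z\setminus B$ into the set $Y_1$ of topics that are positive on $E$ and the set $Y_0$ of those that vanish on $E$. Then $|Y_1|\le2s-b$ and $|Y_0|+|Y_1|\le4s-b$. Make each topic of $Y_1$ a group by itself. Divide $Y_0$ into groups of two, with at most one singleton. The number of groups is
$$|Y_1|+\lceil|Y_0|/2\rceil\le3s-b\le d-b .$$

For $t_0\in B_0$, the distance from $f_{t_0}$ to the span of the functions $f_t$ in any one group is at least some $c>0$. For a singleton group, (A.3) bounds the distance below by $\Delta^2/9$. For a group $\{t,t'\}\subseteq Y_0$, let $x=af_t+a'f_{t'}$. If $\|x\|\ge3$, then $\|f_{t_0}-x\|\ge1$. Otherwise $|a+a'|\le6/\Delta^2$ by (A.3). Since $x=-(a+a')$ on $E$,
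$$\|f_{t_0}-x\|\ge\int1_E\,(f_{t_0}-x)\ge\gamma-\rho-6\rho/\Delta^2\ge\gamma/2 .$$

By duality, each group has a linear functional of norm at most $C$ that vanishes on the group and equals $1$ at $f_{t_0}$. Add functionals of norm at most $1/(2\Delta)$ that equal $1$ at $f_{t_0}$, until there are $d-b$ in all. Apply them to $d-b$ different coordinates of $R_{uu'}$. Every term outside $B$ disappears.

If $b=1$, we obtain $|a_{t_0}|\le C\|R_{uu'}\|$, which is (A.8). If $B_0=\{t_0,t_1\}$, we obtain
$$\|a_{t_0}f_{t_0}+\Pi\,a_{t_1}f_{t_1}\|\le C\|R_{uu'}\|,$$
where $\Pi$ is the product of the functionals evaluated at $f_{t_1}$. Each factor is within $C\|p_{t_0}-p_{t_1}\|$ of $1$, so $|\Pi-1|\le C\|p_{t_0}-p_{t_1}\|$. By (A.3),
$$|a_{t_0}+\Pi a_{t_1}|+|a_{t_0}|\,\|p_{t_0}-p_{t_1}\|\le C\|R_{uu'}\| .$$
Exchanging the roles of $t_0$ and $t_1$ gives $|a_{t_1}|\,\|p_{t_0}-p_{t_1}\|\le C\|R_{uu'}\|$. Now (A.8) follows from $|a_{t_0}+a_{t_1}|\le|a_{t_0}+\Pi a_{t_1}|+|\Pi-1|\,|a_{t_1}|$.

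At most $4s$ clusters meet $Z$. Sum (A.8) over the small ones among them, and average over independent uniform $u,u'$. The average of $\|R_{uu'}\|$ is at most $2\|R\|$. For the mean-zero function $x=\sum_{t\in B}c_tf_t$, Jensen's inequality shows that the average of $|x(u)-x(u')|$ is at least $\|x\|$. Together with (A.4), this proves (A.7).

*Step 3: the remaining topics.* The audience sizes sum to at most $2sN$. The clusters that are not small therefore contain at most $4s/\rho$ topics, a number bounded in terms of $d$ and $\Delta$. By (A.6), (A.4) and (A.7),
$$\sum_{B\text{ not small}}\ell(B)\le C\Bigl\|R-\sum_{B\text{ small}}R_B\Bigr\|\le C\|R\| .$$
Adding (A.7) proves (A.5). $\square$

A.4. *Proof of Theorem 4.3.* (a) We first deal with repeats. For each producer with $n_v\ge d$, mark the $r_v$ draws that repeat an earlier draw. Then $\mathrm Er_v\le\frac12n_v^2\sum_u\eta_v(u)^2$. Shuffle all $n_v$ draws independently of their values, and cut them into $d$-tuples. This gives $m$ independent *ideal* tuples whose average density is $Q_d$. Let $\mu_0$ be their empirical distribution.

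In each shuffled list, replace the marked draws among the first $n_v-r_v$ positions by the unmarked draws from the last $r_v$ positions, in order. Then drop the last $r_v$ positions. Given the draws and the marked positions, the unmarked draws are in uniform order. The result is therefore a uniform ordering of $I_v$, and we may use it to construct $\mu$.

At most $2r_v$ ideal tuples are altered or lost. Every other ideal tuple has mass at least $1/m$ under $\mu$. Hence $\mathrm E\sup_A|\mu(A)-\mu_0(A)|\le\kappa$.

Next we bound the VC dimension of $\mathcal A$. A model has at most $sN$ topics, and there are at most $(K+1)^{2sN}$ choices of supports for two models. Fix the supports. We have
$$Q_d(u_1,\dots,u_d)=1+\sum_{\emptyset\neq J\subseteq[d]}\sum_tw_{t,|J|}\prod_{i\in J}\bigl(p_t(u_i)-1\bigr).$$
Thus each entry of $Q_d-Q_d'$ is a polynomial of degree at most $d+1$ in at most $P=4dsN$ variables, namely the nonzero values $p_t(u)$ and the moments $w_{t,j}$ of both models.

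By Warren's theorem, $k\ge P$ such polynomials have at most $(8e(d+1)k/P)^P$ sign patterns [Warren (1968), Goldberg and Jerrum (1995)]. If $\mathcal A$ shatters $k\ge P$ points, then
$$2^k\le(K+1)^{2sN}\bigl(8e(d+1)k/P\bigr)^P .$$
The VC dimension is therefore at most $C(d)N\log(K+1)$.

For $m$ independent observations and a class of VC dimension $k$, the expected uniform deviation of the empirical measure from its mean is at most $C\sqrt{k/m}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. The proof, by symmetrization and chaining, does not use identical distributions. Thus the true model satisfies
$$\mathrm E\,D(Q_d)\le C\sqrt{N\log(K+1)/m}+\kappa .$$
Finally, the set $A=\{\hat Q_d>Q_d\}$ belongs to $\mathcal A$, so
$$\|\hat Q_d-Q_d\|=2\bigl(\hat Q_d(A)-Q_d(A)\bigr)\le4D(Q_d)+2/m .$$
Theorem 4.2 completes the proof.

(b) We use Assouad's method. Take $K$ disjoint blocks of $N/(3K)$ consumers, and divide each block into pairs. Let $\delta^2=N/(96dm)$. For $\xi\in\{\pm1\}^{N/6}$, let $p_t$ vanish outside block $t$ and take the values $3K(1+\delta\xi_j)$ and $3K(1-\delta\xi_j)$ on each pair $j$ of that block. Give each topic $M/K$ producers with $\beta_v=1/2$. These models lie in the class. They have $\eta_v\le3K/N$, so $\kappa\le6dnK/N$.

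All weights equal $2^{-d}/K$, and the identity matching is optimal. The loss between the models $\xi$ and $\xi'$ is therefore $12\cdot2^{-d}\delta/N$ times their Hamming distance.

Changing one sign affects the law of $nM/K\le2dm/K$ draws, each by a $\chi^2$ divergence of at most $24K\delta^2/N$. The two laws of the network thus have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$.

Under a uniform $\xi$, any rule therefore gets each sign wrong with probability at least $1/4$. Replacing an estimate by the nearest model of the family at most doubles its loss. So the average risk is at least
$$\frac12\cdot\frac{12\cdot2^{-d}\delta}{N}\cdot\frac N6\cdot\frac14=2^{-d}\delta/4 .$$

(c) Draw the pairs $(t_v,\beta_v)$ independently from one of the two models in Theorem 4.1(b). Since all $n_v<d^*$, the network has the same law in both cases.

Every realized model lies in the class. Its total weight $\sum_tw_t$ is at least $c(d)$, because the purities are bounded below in terms of $s$. The topics of one construction are at a distance bounded below in terms of $s$ from those of the other. By Lemma A.2, any realization from the first construction has loss at least $c(d)$ from any realization from the second. By the triangle inequality, the two average risks of any estimator sum to at least $c(d)$. $\square$

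A.5. *Proof of Proposition 4.4.* Take $a\le1/(3K)$ so small that
$$3dKa\bigl(1+\log(1+1/a)\bigr)\le4^{-d}/10 .$$
The true model has $1-a\le N\eta_v\le2$. By a Chernoff bound and a union bound, with probability tending to one every consumer follows at most $3dM/N$ producers.

On this event, consider a setting with $\|\hat p_t-p_t\|\le a$ for all $t$. We have $1+\beta\hat f_t\le1+\hat p_t$ and $\log(1+\hat p_t)\le\log(1+p_t)+|\hat p_t-p_t|$. Hence
$$F\le3dM\sum_t\int\log(1+\hat p_t)\le3dMK\bigl(a\log(1+1/a)+a\bigr)\le4^{-d}M/10 .$$

For a competitor, let topic 1 be the indicator of a fixed set $H$ of $N/2$ consumers. Let the other topics be indicators of disjoint nonempty subsets of its complement. This setting is feasible and has no penalty.

Each draw falls in $H$ with probability at least $1/4$. With probability tending to one, at least $4^{-d}M/2$ producers therefore have $I_v\subseteq H$. Assign them topic 1 and $\beta_v=1/2$, and let the other purities tend to zero. This gives
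$$\sup F\ge\tfrac12\,4^{-d}M\log(3/2)\ge4^{-d}M/5 .$$
Subtracting the two bounds proves the claim. $\square$
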